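# The madness of crowds: how many rational learners can share a commons?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a feedback-evolving game, an infinite population of logit learners may sustain a shared resource or destroy it, depending on its rationality and its initial state. We ask what a finite group does in the long run. We couple $N$ logit learners to a resource of speed $\epsilon$, under the parameter assumptions of Paarporn's model and with enough rationality for an interior fixed point to exist. As $N\to\infty$ and $\epsilon\to0$, we identify the limit of the stationary distribution, apart from boundary cases. Above a rationality threshold $\beta_c$ there is a sharp critical group size of order $\log(1/\epsilon)$: larger groups lose the resource and smaller groups keep it. The threshold $\beta_c$ can lie below the Hopf point, so the resource can be lost while the sustainable fixed point is still stable. The collapsed limit puts positive mass on a saddle of the mean dynamics. Finally, above a rationality level independent of $\epsilon$, the large-population limit is a collapse for every fixed $\epsilon$.

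## I. Introduction

A commons is at risk when restraint costs the individual and benefits everyone [1]. The risk has long been thought to grow with the size of the group [2]. Feedback-evolving games model the dilemma by letting behavior change a resource, and letting the resource change the payoffs [3]–[5].

Paarporn [6] replaced imitation in this model by logit learning with rationality $\beta$. He found a stable sustainable fixed point at moderate $\beta$, a Hopf bifurcation at $\beta_h$, and a locally stable tragedy of the commons at high $\beta$. Boundedly rational agents in these games are also the subject of [7], which we were unable to consult.

The payoffs in [6] have a feature that suggests a different prediction. When the resource is depleted, the agents play a coordination game in which cooperation is risk dominant. Finitely many logit learners favor the risk-dominant action in the long run [8], [9], so a finite group always leaves the tragedy eventually. It also leaves the sustainable fixed point eventually. Local stability does not say where it spends its time.

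This paper answers that question. We compare three explicit energy barriers with $\kappa=\lim N^{-1}\log(1/\epsilon)$, and obtain the outcomes in Table I. They yield a sharp critical group size. We then treat large populations at a fixed environmental speed.

| Regime | Long-run outcome |
|---|---|
| $\beta>\beta_c(\kappa)$ | tragedy, shared between a sink and a saddle |
| $\beta<\beta_c(\kappa)$, and $\beta\le\beta_r$ or $\kappa<B_I$ | the interior fixed point |
| $\beta_r<\beta<\beta_c(\kappa)$, $B_I<\kappa<B(n_r)$ | a noise-induced cycle |
| $\beta_r<\beta<\beta_c(\kappa)$, $\kappa>B(n_r)$ | resource pinned where risk dominance changes |

*Table I. Outcomes as $N\to\infty$ and $\epsilon\to0$, for $\beta>\beta_{\rm int}$. The symbols are defined in Sections II and III.*

Related stochastic work studies Gaussian fluctuations near a stable eco-evolutionary equilibrium [10], and conditions under which stochastic stability survives a reactive environment [11]. The mechanisms in the last two rows of Table I are known. Freidlin [12] found noise-induced cycles and equilibria in slow-fast diffusions; see also self-induced stochastic resonance [13] and self-organized bistability [14]. Our contribution is to resolve their competition with a collapsed state on the boundary, which gives the thresholds and the mass on a saddle.

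Section II recalls the deterministic model. Section III introduces the finite model and states the main result (Theorem III.1). Section IV treats fixed $\epsilon$ (Theorem IV.1). The main proof is in the Appendix.

## II. Background: feedback-evolving games

Let $x$ be the fraction of cooperators and $n\in[0,1]$ the resource level. The payoff advantage of cooperation is

$$g(x,n)=(1-n)\big[\delta_{SP0}(1-x)+\delta_{RT0}x\big]-n\big[\delta_{PS1}(1-x)+\delta_{TR1}x\big].$$

Write $\ell(x)=\log\frac{x}{1-x}$, $\sigma=\ell^{-1}$ and $v(x)=(1+\theta)x-1$. The logit dynamics are

$$\dot x=F(x,n):=\sigma(\beta g(x,n))-x,\qquad \dot n=\epsilon\, n(1-n)v(x).\tag{LD}$$

We keep the assumptions of [6].

**Assumption 1.** $\delta_{TR1}>0$ and $\delta_{PS1}>0$.

**Assumption 2.** $0<\theta<1$.

**Assumption 3.** $\delta_{SP0}<0$ and $\delta_{RT0}>-\delta_{SP0}$.

They imply that $g(0,n)<0$ and $g(x,1)<0$ everywhere. For $x\ge\frac12$ they imply $g(x,0)>0$, and hence $\partial_ng<0$.

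We recall the following from [6]. Let $x^*=1/(1+\theta)>\frac12$. For $\beta>\beta_{\rm int}:=\log(1/\theta)/g(x^*,0)$ there is one interior fixed point $z^*=(x^*,n^*)$, given by $\beta g(z^*)=\log(1/\theta)$. The level $n^*$ increases with $\beta$. The slope $m(\beta)=\beta\,\partial_xg(z^*)$ is affine and increasing in $\beta$. It reaches $1/(x^*(1-x^*))$ at the Hopf point $\beta_h$, and $z^*$ is stable for $\beta<\beta_h$.

On $n=0$ there is a fixed point $(x_3,0)$ with $x_3>x^*$, which is a saddle. For large $\beta$ there are two more, with $x_1<x_2<\frac12$, and $(x_1,0)$ is a sink. **We assume $\beta>\beta_{\rm int}$ throughout.**

## III. Model: finitely many logit learners

Each of $N$ agents revises at the times of a rate-one Poisson clock, responding to the other $N-1$ agents by the logit rule. The cooperator fraction $X(t)$ jumps by $+1/N$ and $-1/N$ at the respective rates

$$N(1-x)\,\sigma\!\big(\beta g(\tfrac{Nx}{N-1},n)\big),\qquad Nx\,\sigma\!\big(-\beta g(\tfrac{Nx-1}{N-1},n)\big).$$

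Let $Q_n$ be the generator of these jumps. The resource starts in $(0,1)$ and follows the second equation of (LD). In the coordinate $y=\ell(n)$, the process $Z=(X,n)$ has generator $\mathcal L=Q_n+\epsilon v(x)\partial_y$.

We use the law of large numbers in the following form, which follows from the martingale and Gronwall argument of [17]. If $N\to\infty$, $\epsilon\to\epsilon_0\ge0$ and the initial states converge, then $Z$ converges in probability, uniformly on bounded time intervals, to the solution of (LD) with speed $\epsilon_0$.

**Proposition III.1.** *For $N\ge N_0(\beta)$ and every $\epsilon>0$, the process has a unique stationary distribution $\mu$. It is the almost sure limit of the time averages from every initial state. For every bounded measurable $h$,*

$$\int (x-x^*)\,h(n)\,d\mu=0.\tag{1}$$

We regard $\mu$ as a measure on $[0,1]^2$. The balance identity (1) passes to weak limits.

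### A. Wells and barriers

The chain $Q_n$ is reversible, with stationary weights proportional to $\exp(-NU(x,n)+O(\log N))$, where

$$U(x,n)=\int_0^x\big[\ell(s)-\beta g(s,n)\big]\,ds.$$

Write $U'=\partial_xU$. Then $F$ and $U'$ have opposite signs. We call the zeros of $U'(\cdot,n)$ the *critical points* at level $n$.

The function $U'(\cdot,n)$ runs from $-\infty$ to $+\infty$. It is strictly concave on $(0,\frac12]$ and strictly convex on $[\frac12,1)$. So $U(\cdot,n)$ has at most one local minimum $x_-(n)<\frac12$ and at most one local minimum $x_+(n)>\frac12$. These *wells* are nondegenerate.

Risk dominance changes at the level $n_r\in(0,1)$ defined by $g(\frac12,n_r)=0$. We have

$$U(x,n)-U(1-x,n)=-\beta(2x-1)g(\tfrac12,n),$$

$$U'(x,n^*)=\ell(x)-\ell(x^*)-m(\beta)(x-x^*).\tag{2}$$

These identities, convexity, and $\partial_nU'>0$ on $[\frac12,1)$ give four facts.

- **(P1)** The unique global minimizer is $x_+(n)$ for $n<n_r$, and $x_-(n)$ for $n>n_r$.
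- **(P2)** For $n<n^*$ we have $x_+(n)>x^*$, and there is no other critical point in $[x^*,1)$.
- **(P3)** If $\beta<\beta_h$, then $x_+(n^*)=x^*$, and all other critical points at levels $n\ge n^*$ lie below $x^*$.
- **(P4)** If $\beta\ge\beta_h$ and $n\ge n^*$, then $U'\ge0$ on $[\frac12,x^*]$. Hence $x_+(n)>x^*$ whenever this well exists.

We have $n^*=n_r$ at $\beta_r:=\log(1/\theta)/g(x^*,n_r)$. At that value $U'(\cdot,n^*)$ vanishes at both $\frac12$ and $x^*$, so $\beta_r<\beta_h$ by convexity. Define

$$B(n)=\int_0^{1/2}[U']_+\,dx\quad(n\le n_r),\qquad B(n)=\int_{1/2}^1[-U']_+\,dx\quad(n\ge n_r).$$

This is the depth of the shallower well, or $0$ if there are not two wells. It is continuous, and convex on $[0,n_r]$. On $[n_r,1]$ it decreases strictly while it is positive, and $B(1)=0$.

Three barriers decide the outcome.

- The *tragedy barrier* is $B_T=B(0)$.
- The *interior barrier* is $B_I=0$ if $\beta\ge\beta_h$. Otherwise $B_I=U(w,n^*)-U(x^*,n^*)$, where $w$ is the largest critical point below $x^*$ at level $n^*$, and $B_I=\infty$ if there is none.
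- The *gate barrier* is $B_G=\min\{B(n):0\le n\le n^*\wedge n_r\}$. We set $B_G=-\infty$ instead if some level in this range has only one critical point.

Note that $B_I=B(n^*)$ when $\beta_r\le\beta<\beta_h$. Informally, $e^{NB_T}$ and $e^{NB_I}$ are the lifetimes of the tragedy and of $z^*$. The time $e^{NB_G}$ is the lifetime of mass defection at its weakest point on the way down to $n=0$.

### B. Characterization of long-run outcomes

Write $\Delta_z$ for the point mass at $z$, and set

$$\nu_{\rm toc}=\frac{x_3-x^*}{x_3-x_1}\,\Delta_{(x_1,0)}+\frac{x^*-x_1}{x_3-x_1}\,\Delta_{(x_3,0)}.$$

**Theorem III.1.** *Let $N\to\infty$ and $\epsilon\to0$ with $N^{-1}\log(1/\epsilon)\to\kappa\in[0,\infty]$.*

*1) Suppose that*
$$\kappa<B_G\quad\text{and}\quad B_T>B_I.\tag{T}$$
*Then $\mu\to\nu_{\rm toc}$ weakly.*

*2) Suppose that*
$$\kappa>B_G\quad\text{or}\quad B_T<B_I.\tag{S}$$
*Then there are $n_a,c>0$, depending on the sequence only through $\kappa$, such that $\mu(n\le n_a)\le e^{-cN}$ for large $N$. Moreover:*

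*a) If $\beta\le\beta_r$ or $\kappa<B_I$, then $\mu\to\Delta_{z^*}$.*

*b) If $\beta>\beta_r$ and $B_I<\kappa<B(n_r)$, let $n_-<n_r<n_+$ be the solutions of $B(n)=\kappa$ nearest to $n_r$. Then $\mu$ converges to the probability measure proportional to*
$$\sum_\pm\int_{n_-}^{n_+}\Delta_{(x_\pm(n),n)}\,\frac{dn}{n(1-n)\,|x_\pm(n)-x^*|}.$$

*c) If $\beta>\beta_r$ and $\kappa>B(n_r)$, then $\mu$ converges to the mixture of the two points $(x_\pm(n_r),n_r)$ whose mean cooperator fraction is $x^*$.*

The measure in 2b) is the time average of a loop that climbs along $x_+$ and descends along $x_-$. When $\kappa=\infty$, the resource settles at $n^*\wedge n_r$, however rational the agents are.

The weight that $\nu_{\rm toc}$ puts on the saddle tends to $x^*>\frac12$ as $\beta\to\infty$. A highly rational crowd therefore cooperates most of the time and still has no resource. Informally, each long spell of defection drives $y$ so low that a comparably long spell of cooperation is needed to repair it. Nondegenerate small noise selects stable sets [16], but here no noise acts on $n$.

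### C. The critical rationality and the critical group size

**Proposition III.2.** *Let $\beta_c(\kappa)$ be the infimum of the $\beta>\beta_{\rm int}$ that satisfy (T). It is finite when $\kappa<\infty$. Condition (T) holds for $\beta>\beta_c(\kappa)$, and (S) holds for $\beta<\beta_c(\kappa)$.*

*Proof.* Suppose that $B_G(\beta)\ge0$ and $\beta'>\beta$. We show that $B_T$ and $B_G$ are strictly larger at $\beta'$, and that $B_I$ is no larger.

For $x<\frac12$, the inequality $U'\ge0$ forces $g<0$. So $U'$ increases strictly with $\beta$ wherever it is nonnegative there. Each level $n\le n^*(\beta)\wedge n_r$ has a critical point below $\frac12$. Hence $B(n)$ increases strictly at these levels, including $n=0$.

Any other level in $[0,n^*(\beta')\wedge n_r]$ equals $n^*(\beta'')$ for some $\beta''\in(\beta,\beta']$. By (2), $U'(\cdot,n^*)$ increases strictly with the rationality on $(0,x^*)$. Thus

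$$B(n^*(\beta'');\beta')\ge B(n^*(\beta'');\beta'')>B(n^*(\beta);\beta)\ge B_G(\beta).$$

The same monotonicity in (2) shows that $B_I$ does not increase.

Consequently, if (S) fails at $\beta$, then (T) holds at every $\beta'>\beta$. This gives the dichotomy. Finally,

$$B_G=\gamma\beta+O(1)\ \text{ as }\beta\to\infty,\qquad \gamma=\min_{n\le n_r}\int_0^{1/2}[-g(x,n)]_+\,dx>0.\tag{3}$$

Since $B_T\ge B_G$, and $B_I=0$ for $\beta\ge\beta_h$, the threshold is finite. ∎

Write $\beta_c=\beta_c(0)$. Applying Theorem III.1 along subsequences gives the critical size.

**Corollary III.1.** *Fix $\beta>\beta_c$ and put $N_c=\log(1/\epsilon)/B_G$. Let $N\to\infty$ and $\epsilon\to0$. If $\liminf N/N_c>1$, then $\mu\to\nu_{\rm toc}$. If $\limsup N/N_c<1$, then no limit point of $\mu$ charges $\{n=0\}$.*

By (3), the critical size is inversely proportional to rationality when $\beta$ is large.

## IV. Tragedies at a fixed environmental speed

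We now fix $\epsilon$, so that (LD) is the large-population limit on bounded time intervals.

### A. Selection among invariant sets

**Theorem IV.1.** *Fix $\epsilon>0$ and let $N\to\infty$.*

*1) For each $\beta\ne\beta_c$ there is $\epsilon_0(\beta)>0$ such that the following holds when $\epsilon<\epsilon_0$. If $\beta>\beta_c$, then $\mu\to\nu_{\rm toc}$. If $\beta<\beta_c$, then no limit point of $\mu$ charges $\{n=0\}$. If $\beta<\beta_c\wedge\beta_h$, then $\mu\to\Delta_{z^*}$.*

*2) There is $\beta_\infty$, depending only on $\theta$ and the payoffs, such that $\mu\to\nu_{\rm toc}$ for every $\beta>\beta_\infty$ and every $\epsilon>0$.*

*Proof.* We use the lemmas of the Appendix. A limit point $\nu$ is invariant under (LD), by the law of large numbers. By Poincaré recurrence and the Poincaré–Bendixson theorem, it is carried by fixed points and periodic orbits. Its support is invariant. By (1), it does not charge the fixed point on $n=1$, which has $x<\frac12$.

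A periodic orbit encircles $z^*$, and its highest point lies on $\Sigma=\{x^*\}\times[n^*,1)$. If the support of $\nu$ contains no periodic orbit and omits $z^*$ and $(x_2,0)$, then (1) gives $\nu=\nu_{\rm toc}$.

*1)* The bounds of Lemma A.8 and Theorem III.1(2) for $\kappa=0$ remain true for each sufficiently small fixed $\epsilon$ and all large $N$. Otherwise we could choose violations with $\epsilon_j\to0$ and $N_j\ge j\log(1/\epsilon_j)$, and this sequence has $\kappa=0$. Hence $\nu(n=0)=0$ if $\beta<\beta_c$. If $\beta>\beta_c$, the support omits $z^*$ and $(x_2,0)$. It remains to exclude periodic orbits in two cases.

Suppose $\beta<\beta_h$. Take a thin rectangle $R$ around $z^*$ on which $\partial_xF<0$, with $F$ pointing inward on its vertical sides. In the coordinates $(x,y)$ the divergence of (LD) is $\partial_xF$, so $R$ contains no periodic orbit.

A periodic orbit would pass through some $(u,n^*)$ with $u\ge x^*$. By (P3), for small $\epsilon$ it would then enter $R$ at a level close to $n^*$. Take the function $V$ of Lemma A.6 at one level of $R$ on each side of $n^*$. Near those levels $V$ is monotone along (LD), and it differs from $y$ by $O(\epsilon)$. So for small $\epsilon$ the orbit could not leave through the top or bottom of $R$, a contradiction.

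Suppose $\beta\ge\beta_h$ and $\beta>\beta_c$. Choose $n'<1$ such that $g<0$ for $n\ge n'$. Above this level $\dot x<\frac12-x$, so $x$ exceeds $x^*$ only for a bounded time. The highest points of periodic orbits therefore lie in one compact part of $\Sigma$ for all $\epsilon\le1$. Finitely many neighborhoods from Lemma A.8 cover that part, so the support contains no periodic orbit.

*2)* Let $r=\beta^{-1/2}$, with $\beta$ large. Fix $z\in\Sigma$. Take a small compact neighborhood $A$ of $z$ on which $|x-x^*|\le r/2$ and $y\ge\ell(n^*)-\epsilon$. Starting in $A$, consider three stages.

- During one unit of time, $\lceil rN\rceil$ specified defectors revise once and cooperate. Nobody else revises.
- Nobody revises for a time $6/r$.
- During one unit of time, each cooperator revises once and defects. Nobody else revises.

The second stage raises $y$ by at least $3\epsilon$, and each other stage lowers it by at most $\epsilon$. So $n\ge n^*$ throughout the third stage. At such levels $\beta g(x,n)\le\log(1/\theta)$ for $x\le x^*$, because this holds at $x=0$ and $x=x^*$.

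Thus all but $O(rN)$ of the prescribed choices have probability at least $\theta/(1+\theta)$. The others have probability at least $\frac12e^{-\beta\max|g|}$. The clock events have probability $e^{-N(2+6/r)}$. So the process reaches $x=0$ with probability at least $e^{-CN\sqrt\beta}$, where $C$ does not depend on $\beta$, $\epsilon$ or $z$. The level it reaches is bounded away from $1$.

Choose $w\in(0,\frac12)$ with $g<0$ on $[0,w]\times[0,1]$. For large $\beta$ we have $F(w,n)<0$ at every level. Solutions of (LD) starting at $x=0$, $n<1$ then stay below $w$ and converge to $(x_1,0)$. By the law of large numbers and (5), the process next avoids $A$, after a bounded delay, for a time $e^{bN}$ with any $b<B_T$.

By (3), $B_T>C\sqrt\beta$ for $\beta$ above a constant independent of $\epsilon$. Lemma A.7 then gives $\mu(A)\to0$, so the support omits $\Sigma$. It also omits $(x_2,0)$, by (5), Lemma A.7, and Lemma A.4 with zero integral. ∎

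### B. Examples: collapse before the Hopf point

Take the payoffs used in the figures of [6], for which $g=2x-\frac12+n(\frac14-\frac94x)$. Here $n_r=\frac47$ and $\gamma=\frac1{16}$.

Since $g(\frac19,n)=-\frac5{18}$ at every level, $B_G>0$ for $\beta>\frac{18}5\log8\approx7.49$. With $\theta=0.8$, as in [6], we have $\beta_h\approx5.68$. At $\beta=\frac{18}5\log 8$, the point $\frac19$ is a double zero of $U'$ at a level $n\approx0.29$, so $B_G=0$. Therefore $\beta_c=\frac{18}5\log8$ exactly.

With $\theta=0.2$ we have $\beta_h\approx12.93$. Since $B_I\to0$ as $\beta\uparrow\beta_h$, it follows that $\beta_c<\beta_h$. For instance, $\beta=9$ gives $B_T\approx0.06$ and $B_I\approx0.004$. For $\beta_c<\beta<\beta_h$ and small $\epsilon$, the fixed point $z^*$ is asymptotically stable, yet a large population spends a vanishing fraction of its time near it.

## V. Conclusion and Future Work

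For finitely many logit learners and a slow resource, three barriers and one time scale decide the fate of the commons. Beyond $\beta_c$, the resource survives in groups up to a size logarithmic in $1/\epsilon$ and is lost in larger ones. The Hopf point need not mark the loss of sustainability.

We have not identified the limit in the equality cases omitted from Theorem III.1. These include $\kappa=B_I=0$ under (S), where we prove only that the resource survives. The exact threshold at a fixed $\epsilon$ that is not small also remains open. Finally, the mass on the saddle relies on the resource being able to recover from arbitrarily low levels, and it would be useful to study models where it cannot.

## Appendix

All estimates are for large $N$. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the stated initial states.

### A. Technical lemmas

We use a comparison chain. Given $n_0$ and $\rho>0$, let $\underline Q$ be $Q_{n_0}$ with its upward rates multiplied by $e^{-\rho}$ and its downward rates by $e^{\rho}$. Its reversible law $\pi$ is proportional to $\exp(-N[U(x,n_0)+2\rho x]+O(\log N))$.

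Since $\log\sigma$ is Lipschitz, for $n$ near $n_0$ the chain $Q_n$ has larger upward rates and smaller downward rates than $\underline Q$. Reversing the sign of $\rho$ gives the opposite comparison.

**Lemma A.1.** *Let $n_0<n^*\wedge n_r$ and $\varsigma=1$, or let $n_0>n_r$ and $\varsigma=-1$. For $\eta>0$ there are $c,\delta>0$ and functions $\chi=\chi_N(x)$ such that*

$$\|\chi\|_\infty\le e^{N(B(n_0)+\eta)},\qquad \varsigma v+Q_n\chi\ge c\quad\text{for }|n-n_0|\le\delta.$$

*Proof.* Take $\varsigma=1$; the other case is symmetric. Fix $u\in(x^*,x_+(n_0))$. By (P1), $\pi[0,u]\to0$ if $\rho$ is small. Let $\lambda$ be the upward rate of $\underline Q$. Set $\chi(0)=0$ and

$$\chi(x+\tfrac1N)-\chi(x)=\frac{2\,\pi[0,x\wedge u]\;\pi(x\vee u,1]}{\pi(x)\lambda(x)}.$$

Detailed balance gives $\underline Q\chi=2(\mathbf 1_{x\le u}-\pi[0,u])$. Since $\chi$ increases, $Q_n\chi\ge\underline Q\chi$. Thus $v+Q_n\chi\ge\min\{1,v(u)\}-o(1)$.

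For $x\le x_+(n_0)$ we have $U(x)-\min_{[0,x]}U\le B(n_0)$. For larger $x$ we have $U(x)=\min_{[x,1]}U$. So each increment is at most $\exp(N[B(n_0)+O(\rho)]+O(\log N))$. Take $\rho$ small. ∎

*Proof of Proposition III.1.* We use an averaged Lyapunov function, as in stochastic persistence theory [15]. Take $V\ge0$ equal to $|y|-\epsilon\chi+\text{const}$ for large $|y|$. Here $\chi$ comes from Lemma A.1, with $n_0=0$ for $y<0$ and $n_0=1$ for $y>0$. Then $\mathcal LV\le-c\epsilon$ outside a compact set.

Compact sets are small. Indeed, consider paths that descend to $x=0$, wait, climb to $x=1$, and stay there until a large time $t$. The joint density of their jump times is bounded below. The final value of $y$ is a nonconstant affine function of the waiting time. So the law at time $t$ dominates a multiple of Lebesgue measure on $\{x=1,\ 0\le y\le1\}$, uniformly over a compact set of initial states.

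A nonexplosive process satisfying this drift inequality outside a closed small set, on which $V$ and $\mathcal LV$ are bounded, is positive Harris recurrent [18, Theorem 4.2]. This gives uniqueness and the convergence of time averages. Applying $\mu(\mathcal Lf)=0$ to functions $f(y)$ with compactly supported derivative gives (1). ∎

**Lemma A.2.** *In the setting of Lemma A.1, let $\phi(y)\ge0$ be smooth, with $\phi'$ compactly supported and $\phi=0$ for $|n-n_0|>\delta$. Then*

$$c\,\mu(\phi)\le\epsilon\, e^{N(B(n_0)+\eta)}\mu(|\phi'|).\tag{4}$$

*If also $0<n_0<1$ and $B(n_0)<\kappa$, then $n_0$ has a neighborhood $G$ such that $\mu(n\in G)\le e^{-MN}$ for every fixed $M$.*

*Proof.* By (1), $\mu(\phi v)=0$. Stationarity applied to $\chi\phi$ gives $\mu(\phi Q_n\chi)=-\epsilon\mu(\chi\phi'v)$. Lemma A.1 and $|v|\le1$ now give (4). If $B(n_0)+\eta<\kappa$, the factor on the right of (4) is exponentially small. Iterate (4) over any fixed number of nested intervals containing $G$. ∎

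**Lemma A.3.** *For $\eta>0$ there is $\delta>0$ such that the following holds for every $\epsilon$. Let $X(0)=u$ and $w<u$. Let $\tau$ be the first time that $|n(t)-n_0|>\delta$. With $U=U(\cdot,n_0)$,*

$$P(X(t)\le w,\ t<\tau)\le e^{-N(\min_{[0,w]}U-U(u)-\eta)},$$

$$P(X\text{ reaches }w\text{ before }t\wedge\tau)\le t\,e^{-N(U(w)-U(u)-\eta)}.$$

*The symmetric bounds hold for $w>u$.*

*Proof.* Until $\tau$, couple $X$ to stay above the comparison chain started at $u$. By reversibility, that chain is at $x$ at any given time with probability at most $\pi(x)/\pi(u)$. Summing over $x\le w$ gives the first bound. The expected number of its jumps into $x$ by time $t$ is at most $Nt\,\pi(x)/\pi(u)$, which gives the second. ∎

The level decreases while $X<x^*$. So if $0<b<B_T$ and $\delta>0$, there are $w<x_2$ and a neighborhood $O$ of $(x_1,0)$ such that

$$\text{from }O,\text{ w.h.p. }Z\text{ stays in }\{x<w,\ n<\delta\}\text{ for a time }e^{bN}.\tag{5}$$

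**Lemma A.4.** *Let $0<w<u<1$ and $\eta>0$. Let $\epsilon\to0$, or let $\epsilon$ be fixed and $n_0=0$. Given a neighborhood $A'$ of $(w,n_0)$, there are $T$ and a neighborhood $A$ of $(u,n_0)$ such that, from $A$, the process reaches $A'$ by time $T$ with probability at least*

$$\exp\Big(-N\Big[\int_w^u[-U'(x,n_0)]_+\,dx+\eta\Big]\Big).$$

*Proof.* Choose a smooth $\psi$ with $\psi'>[-U'(\cdot,n_0)]_+$ on $[w,1]$, such that $\psi(u)-\psi(w)$ exceeds the integral by less than $\eta/2$. For $f=e^{-N\psi}$, $x\ge w$ and $n$ near $n_0$,

$$\frac{Q_nf}{Nf}=x\,\sigma(-\beta g)\,(e^{\psi'}-1)(1-e^{-U'-\psi'})+O(1/N)\ge c>0.$$

For any fixed $T$, the level stays near $n_0$ until time $T$ if $A$ is small. So $e^{-cNt}f(X(t))$ is a submartingale until $T\wedge\tau_w$, where $\tau_w$ is the time of reaching $w$. Optional stopping gives

$$f(X(0))\le Cf(w)\big[P(\tau_w\le T)+e^{-cNT}\big].$$

Take $T$ large and then $A$ small. ∎

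From here on, $N$ and $\epsilon$ are as in Theorem III.1. Call a well $x_\pm(n)$ *secure* if it is the unique global minimizer or if $B(n)>\kappa$. This is an open condition on $n$. Let $\Phi^\pm_s$ be the flow of $dn/ds=n(1-n)v(x_\pm(n))$.

**Lemma A.5.** *Let $S>0$, and suppose that $x_\pm$ is secure along $\Phi^\pm_s(n_0)$ for $0\le s\le S$. Suppose that the initial states converge to $(u,n_0)$, with $u$ in the basin of $x_\pm(n_0)$ for $\dot x=F(x,n_0)$. Then $Z(S/\epsilon)$ converges in probability to the point of the branch $x_\pm$ at level $\Phi^\pm_S(n_0)$.*

*Proof.* Every secure well has a compact interval $J$ in its basin and a $\delta>0$ with the following property. From within $\delta$ of the well and its level, $P(X(t)\notin J)\to0$ uniformly in $t\le\delta/\epsilon$.

For a global minimizer, this is the first bound of Lemma A.3. If $B>\kappa$, use the second bound. In that case let $J$ run from an endpoint of $[0,1]$ to a point near the local maximum, at height more than $\kappa$ above the well.

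Apply the law of large numbers on $[t-T,t]$ with $T$ large. It shows that $X(t)-x_\pm(n(t))\to0$ in probability at $t=s/\epsilon$, for each $s\in(0,\delta]$. Dominated convergence and Gronwall's inequality then show that $n(s/\epsilon)$ follows $\Phi^\pm$ for $s\le\delta$.

The initial approach from $u$ to a neighborhood of the well takes bounded time. Finitely many steps of the above kind then cover $[0,S]$. ∎

The convergence is uniform over compact sets of such initial states, since it holds along every convergent sequence of them. For a limit point $\nu$ of $\mu$, let $\nu_\pm(H)=\nu\{(x_\pm(n),n):n\in H\}$. Stationarity and the portmanteau theorem give

$$\nu_\pm(\Phi_S^\pm H)\ge\nu_\pm(H)\tag{6}$$

for every compact $H\subset(0,1)$ whose orbits remain secure up to time $S$.

**Lemma A.6.** *Let $0<n_0<1$, and let $w=x_+(n_0)\ne x^*$ be the only critical point in $[u,1]$, where $0\le u<w$. Fix $b$ and an interval $G$ around $n_0$. Start the level on the side of $G$ toward which $v(w)$ points. Then w.h.p. it does not reach the other side before time $e^{bN}$, unless $X$ first falls below $u$.*

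*Proof.* Say $v(w)>0$. We have $(x-w)F(x,n_0)<0$ on $[u,1]\setminus\{w\}$. By compactness there are $C,c,\delta>0$ such that

$$v(x)-2C(x-w)F(x,n)\ge c\qquad\text{for }x\ge u,\ |y-\ell(n_0)|\le\delta,$$

with this window of levels inside $G$. Put $V=y-\epsilon C(x-w)^2$. For fixed $M$, in this region,

$$e^{MNV}\mathcal Le^{-MNV}=-MN\epsilon\big[v-2C(x-w)F+O(M\epsilon)+O(1/N)\big]\le0.$$

So from level $n_0$, the process leaves the window at the bottom, with $X\ge u$ throughout, with probability at most $e^{-MN\delta/2}$. Each exit takes time at least $\delta/\epsilon\ge1$, so there are at most $1+e^{bN}$ attempts. Take $M$ large. ∎

The next lemma is a variant of Kac's recurrence bound. It holds for all $N$ and $\epsilon$.

**Lemma A.7.** *Let $A,A'$ be closed sets. Suppose that from $A$ the process reaches $A'$ by time $T$ with probability at least $p$. Suppose that from $A'$ it avoids $A$ during $[T',W]$ with probability at least $\frac12$. Then $\mu(A)\le2(T/p+T')/W$.*

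*Proof.* Let $\Lambda$ be the supremum, over initial states, of the expected time spent in $A$ during $[0,W]$. The expected time in $A$ before reaching $A'$ is at most $T/p$. The strong Markov property gives $\Lambda\le T/p+T'+\Lambda/2$. Stationarity gives $W\mu(A)\le\Lambda$. ∎

**Lemma A.8.** *Assume (T). Let $z=(u,n_0)\ne(x_1,0)$, with $n_0<1$, be one of the following:*

- *a critical point with $u\le x^*$, where we require $n_0\le n^*$ if $\beta<\beta_h$;*
- *a point with $u=x^*$ and $n_0\ge n^*$, if $\beta\ge\beta_h$.*

*Then $\mu(A)\le e^{-cN}$ for some neighborhood $A$ of $z$ and some $c>0$. Both depend on the sequence only through $\kappa$.*

*Proof.* By (T) and (P1), the well $x_-$ exists and is secure on $[0,n_0]$. By (P2)–(P4), $\int_{x_-(n_0)}^u[-U']_+\,dx$ is zero unless $z=z^*$, in which case it equals $B_I$.

Choose $b$ with $\max\{\kappa,B_I\}<b<B_T$. Choose the trapping set in (5) at a positive distance from $z$. Let $A'$ be a small neighborhood of $(x_-(n_0),n_0)$.

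From $A'$, the process is w.h.p. in $O$ at a time $S/\epsilon$, by Lemma A.5; take $S=0$ if $n_0=0$. It then stays in the trapping set for a time $e^{bN}$. Lemma A.4 takes the process from $A$ to $A'$; take $A=A'$ if $u=x_-(n_0)$. Lemma A.7 gives

$$\mu(A)\le2\big(Te^{N(B_I+\eta)}+S/\epsilon\big)e^{-bN},$$

which is exponentially small for small $\eta$. ∎

### B. Proof of Theorem III.1

Let $\nu$ be a limit point of $\mu$. For $f=\int_0^xF(s,n)\,ds$ we have $\mathcal Lf=F^2+O(\epsilon+1/N)$. So $\nu$ is carried by the critical points.

By (1), over any set of levels, $\nu$ charges $\{x>x^*\}$ if and only if it charges $\{x<x^*\}$. We call this *balance*. In particular $\nu(n=1)=0$. If $\beta<\beta_h$, then also $\nu(n>n^*)=0$, by (P3).

**Part 1.** By Lemma A.8, the only mass in $\{x\le x^*\}$ is at $(x_1,0)$. Balance gives $\nu(n>0)=0$. The remaining mass is at $(x_3,0)$, and (1) fixes the weights.

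**Part 2: the bound near $n=0$.** Fix a small $\eta>0$ and an interval $H=[n_a,n_b]$, with $0<n_a<n_b$ sufficiently small. Choose $r>0$ such that $A=[x^*-r,1]\times H$ lies in the basins of the wells $x_+$. This is possible by (P2).

By (1), $\mu(n\in H)\le(1+1/r)\mu(A)$. Apply (4) at $n_0=0$, with $\phi=1$ below $H$ and $\phi=0$ above $H$. This gives

$$\mu(n\le n_a)\le C\epsilon\,e^{N(B_T+\eta)}\mu(A).\tag{7}$$

The well $x_+$ is secure on $(0,n^*\wedge n_r)$, and its flow moves upward. There are three cases.

*Case (i): $B_G=-\infty$.* Some level in $(0,n^*\wedge n_r)$ has a single critical point. Let $G$ be a small interval around it, and take $H$ below $G$. From $A$, the level passes $G$ by a time $S/\epsilon$ w.h.p., by Lemma A.5. By Lemma A.6 with $u=0$, it does not return within a time $e^{bN}$, for any fixed $b$. Lemma A.7 with $A'=A$ and $T=0$ gives

$$\mu(A)\le2S\epsilon^{-1}e^{-bN}.\tag{8}$$

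For $b>B_T+\eta$, the right side of (7) is exponentially small.

*Case (ii): $0\le B_G<\kappa$.* Lemma A.2 gives an interval $G\subset(0,n^*\wedge n_r)$ with $\mu(n\in G)\le e^{-MN}$ for every $M$. Take $H$ below $G$. From $A$, the level crosses $G$ by a time $S/\epsilon$ w.h.p., and it spends at least $|G|/\epsilon$ there. Stationarity gives $\mu(A)\le2S\mu(n\in G)/|G|$. So (7) is again exponentially small.

*Case (iii): $\kappa\le B_G$ and $B_T<B_I$.* Then $\kappa<B_I<\infty$ and $\beta<\beta_h$. The well $x_+$ is secure on all of $(0,n^*)$, because $B(n)\ge B(n^*)=B_I$ whenever $n_r\le n\le n^*$. So the process goes from $A$ to any prescribed neighborhood of $z^*$ in a time $S/\epsilon$, w.h.p.

Choose $B_T+\eta<b<B_I$. Choose $u<x^*$, above the other critical points at level $n^*$, with $U(u,n^*)-U(x^*,n^*)>b$. For $n$ near $n^*$, the well $x_+(n)$ is the only critical point in $[u,1]$, and $v(x_+(n))$ has the sign of $n^*-n$.

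Apply Lemma A.6 at one nearby level on each side of $n^*$, together with Lemma A.3. They show that w.h.p. $X\ge u$ and the level stays near $n^*$ for a time $e^{bN}$. Hence (8) holds, and (7) is exponentially small.

In every case $\nu(n=0)=0$.

**Part 2a.** Here $\beta<\beta_h$, and $x_+$ is secure on $(0,n^*)$ as in Case (iii). Its flow tends to $n^*$. So any compact interval $H\subset(0,n^*)$ has infinitely many disjoint forward images, and (6) forces $\nu_+(H)=0$.

By (P2) and (P3), $\nu(x>x^*)=0$. Balance gives $x=x^*$ almost surely, and the only such critical point is $z^*$.

**Parts 2b and 2c.** In 2c put $n_-=n_+=n_r$. In 2b, condition (S) and $\kappa>B_I$ imply that $B<\kappa$ somewhere on $[0,n_r]$. So $n_-$ exists and is positive. In both parts, $B<\kappa$ on $(n_+,1]$ and on some interval $(n_1,n_-)$; in 2b the latter follows from convexity. By Lemma A.2, these levels carry no mass.

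The flow $\Phi^+$ carries each level in $(0,n_1]$ into $(n_1,n_-)$ through secure levels. By (6), (P2) and balance, those levels carry no mass either. Thus $\nu$ is carried by levels in $[n_-,n_+]$.

At each such level there are two wells, and $x_+>x^*$. The inequality follows from (P2) and (P4). In 2b with $\beta<\beta_h$, we also use that $B(n^*)=B_I<\kappa$ implies $n_+<n^*$.

We next exclude the local maximum between the wells. Take $w$ strictly between it and $x_-$, and choose $0<b<\min\{\kappa,U(w)-U(x_-)\}$. The level moves by $o(1)$ in a time $e^{bN}$. So by Lemma A.3, a process started near $x_-$ stays below $w$ for that long, w.h.p.

By Lemma A.4, the process moves from near the maximum to near $x_-$ in bounded time with probability at least $e^{-\eta N}$, where $\eta<b$. Lemma A.7 removes the maximum from the support of $\nu$. Identity (1) now reads

$$v(x_+)\,\nu_+=|v(x_-)|\,\nu_-\quad\text{on }[n_-,n_+].\tag{9}$$

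This proves 2c.

In 2b, the well $x_+$ is secure on $[n_-,n_+)$. Parametrize this interval by the time of $\Phi^+$. By (6), the finite measure $\nu_+$ does not decrease under forward translations. It therefore has no atoms and has a nondecreasing density. The same holds for $\nu_-$ on $(n_-,n_+]$, in the downward direction. On these two intervals, respectively,

$$\nu_\pm(dn)=\frac{j_\pm(n)\,dn}{n(1-n)\,|v(x_\pm(n))|},$$

with $j_+$ nondecreasing and $j_-$ nonincreasing. By (9), $j_+=j_-$ almost everywhere, so both equal one constant. Equation (9) also excludes atoms at the two remaining endpoints. This is the measure stated in 2b.

In Parts 1 and 2a–2c every limit point has been identified, so $\mu$ converges. ∎
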